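\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lrel}{L^*_{\mathrm{rel}}}

\begin{document}

\title{Coded Distributed Computing\\ under Worst-Case Data Skew}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded distributed computing shortens the Shuffle phase of MapReduce by mapping each file on $r$ of the $K$ servers. The classical factor-$r$ saving is derived for intermediate values of equal size, whereas real jobs are often skewed. In this work the file placement is fixed first. The sizes are then arbitrary, subject only to bounds on the total output of each file and the total input of each reducer. For long intermediate values sent over a shared broadcast link, we bound the best worst-case load over all placements and all linear or nonlinear protocols. For balanced jobs, in which no file or reducer exceeds an equal share of the total, the optimal load is $(1+o(1))\ln r/r$ when $r\to\infty$ and $r=o(K)$. If the broadcasts come from a relay that knows all the values, the optimal load of balanced jobs tends to exactly $1-(1-1/r)r^{-1/(r-1)}$ as $K\to\infty$, for every fixed $r\ge2$. In contrast, the standard XOR multicasts, which are decoded one at a time, have worst-case load $1-o(1)$ on every placement when $r^22^r=o(K)$. Our protocol first turns the Map outputs into Shamir shares and then delivers from the shares. It uses $\binom Kr$ files. For balanced jobs and large $r$, we also show that the resolvable-design placement, which has $(K/r)^{r-1}$ files, is optimal within a constant factor.
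\end{abstract}

\begin{IEEEkeywords}
MapReduce, data skew, coded multicasting, communication load, index coding, secret sharing, resolvable designs.
\end{IEEEkeywords}

\section{Introduction}

Large data sets are commonly processed on clusters by means of the MapReduce framework \cite{DG}. Each server \emph{maps} the files that it stores to intermediate values. These values are \emph{shuffled} to the servers that need them, and those servers \emph{reduce} them to the final results. For many jobs the Shuffle phase takes most of the time.

Li et al.\ \cite{CDC} showed that redundant computation can relieve this bottleneck. If each file is mapped on $r$ of the $K$ servers, coded multicasts achieve the communication load $\frac1r(1-\frac rK)$, and this is optimal. Their placement has $\binom Kr$ files. Konstantinidis and Ramamoorthy \cite{KR} used resolvable designs to obtain the load $\frac1{r-1}(1-\frac rK)$ with only $(K/r)^{r-1}$ files, and they measured substantial speedups on real clusters.

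Both results assume that every file produces the same amount of data for every reducer. The authors of \cite{KR} note that some jobs suffer from \emph{data skew} \cite{Skew}, and they choose benchmarks that do not. The assumption is important for coding. An XOR multicast needs several values whose receivers store one another's files. A skewed job may contain no such values, even if every file produces the same total output and every reducer receives the same total input. Moreover, a data set is usually placed once and then used by many jobs, so the placement cannot be tuned to each of them.

In this work we ask how much of the coding gain one placement can guarantee for all such jobs. We show that on large clusters XOR multicasts guarantee none of it, while the best possible codes lose only a factor of about $\ln r$.

\section{Background, Related Work and Summary of Contributions}

Several papers relax the assumption of equal sizes. Prakash et al.\ \cite{Graph} study graph analytics, where a reducer needs values from only some of the files. They obtain a gain of order $r$ on average over several random graph models. Xu and Tao \cite{XT} and Woolsey et al.\ \cite{FLCD} allow different reducers to receive different amounts of data, with the amounts chosen by the designer. Wang and Wu \cite{WW} give schemes for arbitrary pre-set file and function assignments and prove them optimal in special cases. Jobs whose values can be aggregated are treated in \cite{CCDC} and \cite{KR}, and shuffling through an access point is treated in \cite{Wireless}. We are not aware of an earlier characterization of the load when the sizes are chosen adversarially after the placement.

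Our arguments borrow several ideas. Constraining only the row and column sums of a traffic matrix is the hose model of \cite{Hose}. Passing through an intermediate location that does not depend on the demands is the idea behind the two-phase routing of Valiant and Brebner \cite{VB}. Our intermediate location is a Shamir sharing \cite{Shamir}, although secrecy plays no role. Placing different secrets at different evaluation points goes back to packed secret sharing \cite{FY}, and partial fractions are used in a related way in cross-subspace alignment \cite{CSA}. Our converse applies the acyclic bound of index coding \cite{BBJK}. Theorem~\ref{thm:xor} uses random tournaments as Erd\H{o}s did in \cite{Erdos}, and Theorem~\ref{thm:res} uses inclusion sums as in \cite{FW}.

\subsection{Summary of contributions}

Throughout, each file is mapped on at most $r$ servers, all servers hear every broadcast, and loads are limits for long intermediate values. A job is \emph{balanced} if no file and no reducer exceeds an equal share of the total volume. The individual values may still be arbitrarily skewed.

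\begin{itemize}
\item We give upper and lower bounds on the optimal worst-case load for any common bound on the file outputs and any profile of reducer inputs (Theorem~\ref{thm:main}). With a relay, the bounds differ by at most the input of one reducer.
\item For balanced jobs, the optimal load is $(1+o(1))\ln r/r$ when $r\to\infty$ and $r=o(K)$. With a relay, we find its exact limit as $K\to\infty$ for each fixed $r\ge2$ (Corollary~\ref{cor:bal}).
\item When $r^22^r=o(K)$, XOR multicasts that are decoded one at a time give asymptotically no worst-case gain on any placement (Theorem~\ref{thm:xor}).
\item With a new Shuffle phase, the placement of \cite{KR} is within a factor $5+o(1)$ of optimal for balanced jobs as $r\to\infty$ (Theorem~\ref{thm:res}). We also convert any scheme for equal sizes into one for all balanced jobs, at a price in files, replication and load (Theorem~\ref{thm:red}).
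\item The bounds extend to reducers that request arbitrary linear combinations of the Map outputs over a finite field (Theorem~\ref{thm:lin}).
\end{itemize}

Our protocols split the intermediate values into a very large number of pieces. The results describe information-theoretic limits, and we make no claim about running times on a cluster.

\section{Preliminaries}

\subsection{Primer on polynomial sharing}

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Fix a finite field $\F$ and an integer threshold $a\ge1$. A \emph{symbol} is an $\F$-valued linear function of the Map outputs. A server \emph{knows} a symbol if it is a linear function of that server's own Map outputs and of the broadcasts made so far.

\begin{definition}
A \emph{layout} is a set $P\subset\F$ in which each point has a server as its \emph{owner}. Let $z\in\F\setminus P$. A symbol $s$ is \emph{shared at $(P,z)$} if there is a polynomial $f$ of degree less than $a$, with symbols as coefficients, such that
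\begin{enumerate}
\item $f(z)=s$, and
\item the owner of each $x\in P$ knows $f(x)$.
\end{enumerate}
\end{definition}

Three facts are immediate. A sharing remains valid when points are deleted from $P$. A linear combination of symbols shared at $(P,z)$ is shared at $(P,z)$. A symbol that has been broadcast is shared at every $(P,z)$, by a constant polynomial.

\subsection{Main shuffling lemmas}

Our protocols are built from two lemmas, which are proved in the Appendix. The first delivers many shared symbols with few broadcasts. A \emph{relay} is an additional sender that knows all the Map outputs.

\begin{lemma}\label{lem:deliver}
Let $P$ be a layout and $A\subset P$. Suppose that for each $y\in P\setminus A$ a symbol $s_y$ is shared at $(P\setminus\{y\},y)$. If $|A|=a$, the servers can broadcast $a$ symbols after which the owner of each $y\in P\setminus A$ knows $s_y$. If $A=\emptyset$, a relay can achieve the same with $a$ symbols.
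\end{lemma}

For $a=1$ and one point per server, a shared symbol is simply known to the other servers of the group, and we recover the multicast of \cite{CDC,KR}.

The second lemma is the main new step. It reduces the task of sharing some symbols to the task of sharing fewer symbols, each known to one server fewer.

\begin{lemma}\label{lem:peel}
Let $P$ be a layout, $S$ a set of servers, and $X\subseteq P$ the set of points whose owners are not in $S$. For each $x\in X$, let $s_x$ be known to the owner of $x$ and to all servers in $S$. Let $Z\subseteq\F\setminus P$ have size $(|X|-a)^+$. There are linear combinations $c_z$, $z\in Z$, of the symbols $s_x$ with the following property. Once every $c_z$ is shared at $(P,z)$, every $s_x$ is shared at $(P\setminus\{x\},x)$, without further communication.
\end{lemma}

\section{Single-Job Case}

\subsection{Overview of the method}

The Shuffle phase has two stages and one main parameter $j$. Stage~1 shares the Map outputs so that any $j$ servers together could reconstruct them. It ignores the destinations of the data. It applies Lemma~\ref{lem:peel} repeatedly, and each application shrinks the data by a factor of roughly $1-j/K$. Stage~2 delivers the shared data by Lemma~\ref{lem:deliver}, at a cost of roughly $j/K$. It ignores the origins of the data. Neither stage depends on how origins and destinations are paired, so skew does not affect the cost.

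\subsection{Problem formulation}

There are $K$ servers, and the computation load $r$ is an integer with $2\le r<K$. A \emph{placement} $\mathcal M$ consists of a number of files $N$ and sets $S_1,\dots,S_N\subseteq[K]$ with $1\le|S_n|\le r$. The \emph{complete placement} has one file for each $r$-subset of $[K]$.

A job is described by a nonnegative \emph{traffic matrix} $\tau=(\tau_{k,n})$. Mapping file $n$ produces a value $\nu_{k,n}$ of $\lfloor\tau_{k,n}B\rfloor$ bits for each server $k$. As in \cite{CDC,KR}, the values are treated as arbitrary strings. Every server in $S_n$ computes all values of file $n$, and server $k$ needs $\nu_{k,1},\dots,\nu_{k,N}$. The matrix $\tau$ is known when the Shuffle phase starts; announcing the sizes takes $o(B)$ bits. The model of \cite{CDC,KR} corresponds to the \emph{uniform} matrix $\tau_{k,n}=1/(KN)$.

A protocol is a sequence of broadcasts with prescribed senders and lengths. Each broadcast is an arbitrary function of the sender's values and of the earlier broadcasts. At the end, every server must recover its values exactly. The \emph{load} $L(\mathcal M,\tau)$ is the upper limit, as $B\to\infty$, of the least number of broadcast bits divided by $B$. The \emph{relay load} is defined in the same way, with all broadcasts made by a relay. It corresponds to the downlink load of \cite{Wireless} with an unrestricted uplink, and it is at most $L(\mathcal M,\tau)$.

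\begin{definition}
Let $\Delta\ge1$, and let $p_1\ge\dots\ge p_K\ge0$ have sum $1$. A traffic matrix is \emph{admissible} if
\begin{enumerate}
\item $\sum_k\tau_{k,n}\le\Delta/N$ for every file $n$, and
\item the $i$-th largest of the sums $\sum_n\tau_{k,n}$ is at most $p_i$, for every $i$.
\end{enumerate}
The \emph{optimal worst-case load} is
\[
L^*=\inf_{\mathcal M}\ \sup_{\tau\text{ admissible}}L(\mathcal M,\tau),
\]
and $\Lrel$ is the same quantity for the relay load. When $\Delta=1$ and $p_i=1/K$ for all $i$, we call the admissible jobs \emph{balanced}.
\end{definition}

\begin{example}\label{ex:fano}
Index $K=7$ servers by $\Z_7$ and take the complete placement with $r=2$. Each of the $21$ pairs lies in exactly one set $k+\{1,2,4\}$. Let the corresponding file send $B/21$ bits to that server $k$ and nothing to the others. This job is balanced. An XOR can serve $k$ and $k'$ together only if both $k'-k$ and $k-k'$ lie in $\{1,2,4\}$, which never happens. The usual multicasts therefore have load $1$, even with a relay.
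\end{example}

To state the main result, for $1\le j<K$ put
\begin{equation}\label{eq:rho}
\rho_j=\frac{\binom{K-j}{r}}{\binom Kr},\qquad
\ell_j=p_1+\dots+p_j+\Delta\rho_j.
\end{equation}
We will use the two product forms
\begin{equation}\label{eq:prod}
\rho_j=\prod_{i=0}^{r-1}\Big(1-\frac{j}{K-i}\Big)^{+}
=\prod_{i=0}^{j-1}\Big(1-\frac{r}{K-i}\Big)^{+}.
\end{equation}

\begin{theorem}\label{thm:main}
With all minima taken over $1\le j<K$,
\begin{gather*}
\min_j\,(\ell_j-p_j)\ \le\ \Lrel\ \le\ \min_j\,\ell_j,\\
\Lrel\ \le\ L^*\ \le\ \min_j\,\frac{K}{K-j}\,\ell_j.
\end{gather*}
Both upper bounds are achieved by linear protocols on the complete placement.
\end{theorem}

In Example~\ref{ex:fano}, the choice $j=3$ shows that this job, and every other balanced job, has relay load at most $5/7$. The next corollary is derived in the Appendix and illustrated in Table~\ref{tab:loads}.

\begin{corollary}\label{cor:bal}
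Consider balanced jobs.
\begin{enumerate}
\item For fixed $r\ge2$ and $K\to\infty$,
\[
\Lrel\to\lambda(r):=1-\Big(1-\frac1r\Big)r^{-1/(r-1)},
\]
and $\lambda(r)-o(1)\le L^*\le\bar\lambda(r)+o(1)$, where
\[
\bar\lambda(r):=\frac{r}{r-1}(r-1)^{1/r}-1.
\]
Both $\lambda(r)$ and $\bar\lambda(r)$ equal $\frac{\ln r+1}{r}+O\big(\frac{\ln^2r}{r^2}\big)$.
\item If $r\to\infty$ and $r/K$ stays bounded away from $1$, then both $L^*$ and $\Lrel$ equal
\[
(1+o(1))\,\frac{\ln r}{K\ln\frac{K}{K-r}}.
\]
This is $(1+o(1))\ln r/r$ when $r=o(K)$.
\end{enumerate}
\end{corollary}

\begin{table}[t]
\centering
\caption{Loads as $K\to\infty$. The last three rows are worst cases over balanced jobs.}
\label{tab:loads}
\begin{tabular}{|l|c|c|c|c|}
\hline
Computation load $r$&4&8&16&64\\
\hline
Uniform traffic \cite{CDC}&0.250&0.125&0.063&0.016\\
One-shot protocols&1&1&1&1\\
Upper bound $\bar\lambda(r)$&0.755&0.458&0.263&0.084\\
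Lower bound $\lambda(r)$&0.528&0.350&0.221&0.079\\
\hline
\end{tabular}
\end{table}

\subsection{From polynomial sharing to protocol specification}

We use the complete placement. Fix integers $m\ge1$ and $1\le a<Km$, and a field with $|\F|\ge2K(m+r)$.

A \emph{grid} of width $w$ is a $K\times w$ matrix of distinct elements of $\F$. We regard it as a layout in which server $k$ owns row $k$. A \emph{slot} of width $w$ is a pair $(P,z)$, where $P$ is a grid of width $w$ and $z\in\F\setminus P$.

A \emph{word} is a vector of $b$ symbols. We take $b$ divisible enough for all the even splits below; it depends only on $K,r,m,a$ and $|\F|$. Assign the $b$ coordinates evenly to the slots of width $m$, in the same way for all words. A word is \emph{spread} if each coordinate is shared at its slot. A linear combination of spread words is spread.

\textbf{Stage 1.} This stage takes one word from each file and spreads it. A \emph{bin of level $i$} consists of a set $S$ of $i$ servers and a slot of width $m+r-i$. It holds symbols that all servers in $S$ can compute locally and that are to be shared at its slot.

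Initially, each coordinate of the word of file $n$ is put in the level-$r$ bin given by $S_n$ and the slot of that coordinate. For $i=r-1,\dots,1$ we empty the bins of level $i+1$ as follows. A \emph{group} is a triple $(S,P,Z)$ in which $|S|=i$, $P$ is a grid of width $m+r-i$, and $Z\subseteq\F\setminus P$ has size $(|X|-a)^+$. Here $X$ is the set of entries of $P$ in the rows outside $S$. One use of the group has two steps.
\begin{enumerate}
\item For each $x\in X$, let $k$ be its owner and let $P_x$ be $P$ without the column that contains $x$. Remove one symbol $s_x$ from the bin $(S\cup\{k\},(P_x,x))$.
\item Form the symbols $c_z$ of Lemma~\ref{lem:peel}, and put each $c_z$ in the bin $(S,(P,z))$.
\end{enumerate}
All groups are used equally often. At the end, each symbol in a bin of level $1$ is broadcast by the server of that bin. With a relay, we also carry out the step $i=0$, and the relay broadcasts the symbols of level $0$ instead.

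\textbf{Stage 2.} This stage delivers one spread word to each server. A group is now a triple $(P,A,e)$, where $P$ is a grid of width $m$, $A$ is a set of $a$ entries of $P$, and $e\in\F\setminus P$. With a relay we take $A=\emptyset$. One use of the group has two steps.
\begin{enumerate}
\item For each $y\in P\setminus A$, let $P^y$ be $P$ with $y$ replaced by $e$. From the word wanted by the owner of $y$, take an undelivered coordinate $s_y$ whose slot is $(P^y,y)$.
\item Apply Lemma~\ref{lem:deliver} to these symbols.
\end{enumerate}
Again, all groups are used equally often.

\subsection{Proof of correctness and communication load analysis}

\begin{lemma}\label{lem:stages}
Stage~1 spreads its $N$ words with $\kappa Nb$ broadcast symbols, where
\begin{equation}\label{eq:kappa}
\kappa=\prod_{i=1}^{r-1}\Big(1-\frac{a}{(K-i)(m+r-i)}\Big)^{+}.
\end{equation}
Stage~2 delivers its $K$ words with $\frac{a}{Km-a}Kb$ broadcast symbols. With a relay, the product in \eqref{eq:kappa} starts at $i=0$ and Stage~2 uses $\frac{a}{Km}Kb$ symbols. These statements also hold for $r=K$.
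\end{lemma}

\begin{proof}
We first check that the groups fit the bins. Let the permutations of the set $\F$ act on points, and let the permutations of $[K]$ act on servers and on the rows of grids. These permutations map groups to groups and preserve the relations ``takes a symbol from'' and ``puts a symbol in''. They act transitively on the bins of each level. They need not respect the field operations, since we use them only for counting.

It follows that using every group once takes the same number of symbols from each bin of level $i+1$ and puts the same number in each bin of level $i$. The bins of level $r$ start with equal contents. Hence, for suitably divisible $b$, each level is emptied exactly and the next is filled evenly. Step $i$ multiplies the number of symbols by $|Z|/|X|$, where $|X|=(K-i)(m+r-i)$. This gives \eqref{eq:kappa}.

The servers in $S$ can compute all the $s_x$ of a group, so they can compute the $c_z$. Thus every bin holds symbols of the required kind. The symbols of the last level are broadcast, so they are shared at their slots. Suppose that all symbols of level $i$ are shared at their slots. By Lemma~\ref{lem:peel}, each $s_x$ of level $i+1$ is shared at $(P\setminus\{x\},x)$, and hence at $(P_x,x)$. By induction, all the words are spread.

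In Stage~2, the symbol $s_y$ is shared at $(P^y,y)$, and hence at $(P\setminus\{y\},y)$. So Lemma~\ref{lem:deliver} applies, and it delivers $Km-|A|$ symbols with $a$ broadcasts. The permutations above act transitively on pairs consisting of a server and a slot. Using all groups equally often therefore exhausts the $K$ words exactly.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Fix $j$ and an admissible $\tau$. If a server needs more than $p_jB$ bits, send the excess uncoded. This contributes a load of at most $\sum_{i\le j}(p_i-p_j)$.

Take $a=jm$ and a field of characteristic two. Cut what remains of each value into words, padding with zeros. Add zero words so that all files have equally many words and all servers want equally many words. A word has a fixed length as $B\to\infty$. Hence each file has at most $\Delta B/N+O(1)$ bits, and each server wants at most $p_jB+O(1)$ bits.

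Repeat Stage~1 until all words are spread, and then repeat Stage~2 until all are delivered. By Lemma~\ref{lem:stages}, the load is at most
\[
\sum_{i\le j}(p_i-p_j)+\Delta\kappa+\frac{K}{K-j}\,jp_j .
\]
As $m\to\infty$, \eqref{eq:prod} and \eqref{eq:kappa} give $\kappa\to\frac{K}{K-j}\rho_j$. So the load is at most $\frac K{K-j}\ell_j$. With a relay, both factors $\frac K{K-j}$ disappear and the bound is $\ell_j$.
\end{proof}

\subsection{Lower bound for arbitrary placements and protocols}\label{sec:conv}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix any placement. We number the servers greedily. Suppose that servers $1,\dots,i$ have been chosen, and let $\mathcal U_i$ be the set of files that none of them stores, with $\mathcal U_0=[N]$. Each of these files is stored on at most $r$ of the other $K-i$ servers. So one of those servers stores at most $r|\mathcal U_i|/(K-i)$ of them, and we give it the number $i+1$. By \eqref{eq:prod}, $|\mathcal U_j|\ge\rho_jN$ for all $1\le j<K$.

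Form a flow network with three kinds of edges. The source is joined to each file with capacity $\Delta/N$. File $n$ is joined to server $k$ with infinite capacity whenever $n\in\mathcal U_k$. Server $k$ is joined to the sink with capacity $p_k$.

Consider a cut of finite capacity. If it contains the sink edges of servers $1,\dots,K-1$, its capacity is at least $\ell_{K-1}$, because $\rho_{K-1}=0$. Otherwise let $j<K$ be the first server whose sink edge is not cut. Then the source edges of all files in $\mathcal U_j$ are cut, and the capacity is at least
\[
p_1+\dots+p_{j-1}+\Delta\rho_j=\ell_j-p_j.
\]
By the max-flow min-cut theorem, there is an admissible $\tau$ whose entries sum to at least $\min_j(\ell_j-p_j)$ and for which $\tau_{k,n}>0$ only if $n\in\mathcal U_k$.

In this job, the files of server $k$ have nonempty values only for servers with smaller numbers. Server~1 has no side information, so the broadcasts determine all values intended for it. If the broadcasts determine the values intended for servers $1,\dots,k-1$, then they determine all the side information of server $k$, and hence its values too. By induction the broadcasts determine every value. Their total length is therefore at least $\sum_{k,n}\lfloor\tau_{k,n}B\rfloor$, whoever sends them.
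\end{proof}

\subsection{Comparison with other schemes}

Call a protocol \emph{one-shot} if every broadcast bit is an XOR of bits of intermediate values, and each server obtains each missing bit from a single broadcast bit by cancelling bits that it computed in the Map phase. This class contains the single-job protocols of \cite{CDC} and \cite{KR}, with any splitting or zero-padding of the values. The next theorem shows that Example~\ref{ex:fano} cannot be avoided by choosing a better placement.

\begin{theorem}\label{thm:xor}
For every placement there is a balanced job on which every one-shot protocol, with or without a relay, has load at least $1-4(r^22^r/K)^{1/3}$.
\end{theorem}

\begin{proof}
Let $\epsilon=(r^22^r/K)^{1/3}$; we may assume that $\epsilon<1$. Put $\eta=r/(\epsilon K)$, and call a server \emph{light} if it stores at most $\eta N$ files. At most $r/\eta=\epsilon K$ servers are not light. Let $S'_n$ be the set of light servers in $S_n$.

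Orient each pair of servers independently and uniformly at random. Put $\xi_{k,n}=2^{|S'_n|}$ if $k$ is light, $k\notin S_n$, and $k\to k'$ for all $k'\in S'_n$. Otherwise put $\xi_{k,n}=0$. Then $\mathbb E\,\xi_{k,n}=1$ for light $k\notin S_n$, and always $\mathbb E\,\xi_{k,n}^2\le2^r$. The entries of the matrix $\xi/(KN)$ have expected sum at least $1-\epsilon-r/K\ge1-2\epsilon$.

The averages $R_n=\frac1K\sum_k\xi_{k,n}$ and $C_k=\frac1N\sum_n\xi_{k,n}$ have means at most $1$. The terms of $R_n$ are independent, so its variance is at most $2^r/K\le\epsilon^2$. The terms $\xi_{k,n}$ and $\xi_{k,n'}$ of $C_k$ are independent unless $S'_n$ meets $S'_{n'}$. For each $n$ this happens for at most $r\eta N$ files $n'$. So the variance of $C_k$ is at most $2^rr\eta=\epsilon^2$. Consequently $(R_n-1)^+$ and $(C_k-1)^+$ have means at most $\epsilon$.

Start from $\xi/(KN)$. Scale down the entries of each file whose total exceeds $1/N$, and then those of each server whose total exceeds $1/K$, so as to meet these bounds. The expected loss is at most $2\epsilon$. For some orientation we thus obtain a balanced $\tau$ whose entries sum to at least $1-4\epsilon$. None of its nonempty values is computed by the server that needs it.

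Suppose that one broadcast bit delivers two different bits, one of $\nu_{k,n}$ and one of $\nu_{k',n'}$. Each receiver must cancel the other bit, so $k'\in S_n$ and $k\in S_{n'}$. In particular $k\ne k'$. Both servers are light, so $k\to k'$ and $k'\to k$, which is impossible. Hence each broadcast bit delivers at most one bit.
\end{proof}

\section{Placements with Fewer Files}

\subsection{Resolvable designs}

Let $K=rq$ with $q\ge2$. Up to relabeling, the placement of \cite{KR} is as follows. The servers are the pairs $(i,l)\in[r]\times\Z_q$, and those with the same $i$ form a \emph{parallel class}. The files are the $q^{r-1}$ vectors $\mathbf x\in\Z_q^r$ with coordinate sum zero. Server $(i,l)$ stores $\mathbf x$ if $x_i=l$.

\begin{theorem}\label{thm:res}
Let $a,h$ be integers with $1\le a<h<r/2$, and put $\sigma=h/(r-h)$. On this placement every balanced job has load at most
\[
\frac{a}{h-a}+\frac{\sigma^a}{1-\sigma}.
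\]
As $r\to\infty$, a suitable choice of $a$ and $h$ makes this at most $(\frac5{\ln4}+o(1))\frac{\ln r}{r}$, which is at most $(5+o(1))L^*$.
\end{theorem}

\begin{proof}
Take a field of characteristic two with $|\F|>h$. A \emph{transversal} is a set of $h$ servers from distinct classes. A transversal $V$ \emph{holds} a symbol if the symbol is shared at $(P,z)$ for every layout $P$ consisting of one point for each server of $V$, and every $z\notin P$. Cut and pad the values into words as before, and assign the coordinates of a word evenly to the transversals. The first stage makes each transversal hold its coordinates.

\emph{Stage 1.} A group is a triple $(i_0,\mathbf y,\boldsymbol\delta)$, where $i_0\in[r]$, and $\mathbf y\in\Z_q^r$ and $\boldsymbol\delta\in\Z_q^h$ have the same coordinate sum. For an $h$-subset $T$ of $[r]\setminus\{i_0\}$, subtract the entries of $\boldsymbol\delta$, in order, from the coordinates of $\mathbf y$ in $T$. The result $\mathbf x_T$ is a file. Let $V_T=\{(i,y_i):i\in T\}$. For each $T$, the group takes one symbol $s_T$ of the file $\mathbf x_T$ that is assigned to $V_T$.

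A file and a transversal together determine $T$, $\mathbf y$ and $\boldsymbol\delta$. Each such pair therefore occurs in exactly $r-h$ groups, one for each $i_0\notin T$. So the groups, used equally often, exhaust the symbols.

Server $(i,y_i)$ knows $s_T$ whenever $i\notin T$. In particular, $(i_0,y_{i_0})$ knows all the sums
\[
c_R=\sum_{T\supseteq R}s_T,\qquad R\subseteq[r]\setminus\{i_0\}.
\]
It broadcasts those with $|R|\le h-a$. For $1\le g\le h$ we have $\binom{r-1}{g-1}/\binom{r-1}{g}=g/(r-g)\le\sigma$. The cost per symbol is thus
\[
\sum_{g=0}^{h-a}\binom{r-1}{g}\Big/\binom{r-1}{h}\le\frac{\sigma^a}{1-\sigma}.
\]

To see that $V_T$ holds $s_T$, take any distinct points $z$ and $\alpha_i$, $i\in T$. Consider
\begin{align*}
\Phi(t)&=\sum_{T'}s_{T'}\prod_{i\in T}\Big(\mathbf 1[i\in T']-\frac{t-z}{\alpha_i-z}\Big)\\
&=\sum_{R\subseteq T}c_R\prod_{i\in T\setminus R}\frac{z-t}{\alpha_i-z}.
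\end{align*}
By the first form, $\Phi(\alpha_i)$ involves only symbols $s_{T'}$ with $i\notin T'$, so server $(i,y_i)$ knows it. Let $f$ be the sum of the terms with $|R|>h-a$ in the second form. The other terms are known from the broadcasts, so this server knows $f(\alpha_i)$. Finally, $\deg f<a$ and $f(z)=c_T=s_T$.

\emph{Stage 2.} Consider the symbols wanted by server $d$ and held by $V$. If $V$ has a server in the class of $d$, replace that server by $d$. Otherwise, split these symbols evenly among the $h$ ways of replacing one server of $V$ by $d$. Each symbol is now attached to a transversal $W$ with $d\in W$ and $W\setminus\{d\}\subset V$.

This rule is invariant under the permutations of the servers that preserve the partition into classes. These act transitively on the pairs $(d,W)$ with $d\in W$. So all such pairs receive equally many symbols.

For each $W$, choose a layout $P$ with one point per server of $W$. If $d$ owns the point $y$, the symbols attached to $(d,W)$ are shared at $(P\setminus\{y\},y)$. Apply Lemma~\ref{lem:deliver} equally often with every $a$-subset $A$ of $P$. This delivers all the symbols at a cost of $a/(h-a)$ each, which proves the first claim.

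For the second, take $h=\lfloor r/5\rfloor$ and $a=\lceil\log_4r\rceil$, so that $\sigma\le1/4$ and $\sigma^a\le1/r$. Since $K\ge2r$, we have $K\ln\frac K{K-r}\le r\ln4$, and Corollary~\ref{cor:bal} gives the comparison with $L^*$.
\end{proof}

\subsection{From uniform traffic to skewed traffic}

The two stages can also be run on top of any scheme for uniform traffic.

\begin{theorem}\label{thm:red}
Suppose that a placement with $N_0$ files and computation load $r_0$ has load at most $L_0\in(0,1)$ for uniform traffic. For each integer $2\le c\le N_0$, there is a placement on the same servers with $\binom{N_0}{c}$ files, each mapped on at most $cr_0$ servers, on which every balanced job has load at most $2L_0^{1-1/c}$.
\end{theorem}

\begin{proof}
Regard the set of servers that store a given original file as one \emph{virtual server}. Use the complete placement with computation load $c$ on these $N_0$ virtual servers. Each member of a virtual server stores all its files and can broadcast on its behalf.

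Define $\theta$ by $1-\theta=L_0^{1/c}$, and let $a=\lceil\theta N_0m\rceil$ with $m$ large. Run Stage~1 on the virtual servers. By \eqref{eq:kappa}, its load is at most $(1-\theta)^{c-1}+o(1)$ as $m\to\infty$.

Now fix a real server $d$. Form the groups $(P,A,e)$ of Stage~2, but take all the symbols $s_y$ from words wanted by $d$. By symmetry over the slots, the groups exhaust these words. Let $f_y$ be the polynomial that shares $s_y$. The virtual owner of each $x\in P$ knows
\[
\gamma_x=\sum_{y\in P\setminus A,\ y\ne x}f_y(x).
\]
Given all the $\gamma_x$, server $d$ can interpolate $G=\sum_yf_y$ from the points of $A$ and compute $s_y=G(y)-\gamma_y$.

In each group, every virtual server has exactly $m$ symbols for $d$. After padding, all real servers have the same number of groups. Delivering the $\gamma_x$ is therefore a uniform job on the original placement. Its volume is $N_0m/(N_0m-a)\to1/(1-\theta)$ times the volume wanted. Letting $m\to\infty$, the total load is at most
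\[
(1-\theta)^{c-1}+\frac{L_0}{1-\theta}=2L_0^{1-1/c}.\qedhere
\]
\end{proof}

\begin{example}
Alon, Moitra and Sudakov \cite{AMS} construct, for infinitely many $K$, a graph on $K$ vertices that misses only $o(K^2)$ edges and whose edges are partitioned into $K^{1+o(1)}$ induced matchings. Following \cite{STD}, let the vertices index both servers and files, and let a server store the files to which it is not adjacent. Keep the $\lceil K/2\rceil$ least replicated files, so that $r_0=o(K)$.

As in \cite{AK}, two transmissions serve the values of one matching. One of its servers sends the XOR of the values wanted by the others, and its own value is sent uncoded. Thus we may take $L_0=K^{-1+o(1)}$. For each fixed $c\ge2$, Theorem~\ref{thm:red} gives a placement with at most $K^c$ files and computation load $o(K)$ on which every balanced job has load at most $K^{-1+1/c+o(1)}$. For comparison, Theorem~\ref{thm:main} gives $L^*\ge1/K$ for any number of files.
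\end{example}

\section{Multi-Job Case with Linear Aggregation}

Let each file emit $u$ vectors of a common length over a finite field $\F_0$. Let each server request $v$ linear combinations of the $uN$ vectors, with arbitrary known coefficients in $\F_0$. The vectors may belong to different jobs on the same placement, a request may involve any set of files, and several servers may make the same request. This covers sums over arbitrary dependency patterns, as well as redundant Reduce assignments. We measure communication in vectors, in the limit of long vectors.

\begin{theorem}\label{thm:lin}
On the complete placement, any such requests can be served with communication at most
\[
\min_{1\le j<K}\frac{K}{K-j}\,(jv+uN\rho_j).
\]
With a relay, the factor $K/(K-j)$ can be omitted. On every placement with $N$ files, some requests need communication at least $\min_{1\le j<K}\big((j-1)v+uN\rho_j\big)$, even with a relay.
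\end{theorem}

\begin{proof}
Take $\F$ to be an extension of $\F_0$, and cut all vectors into words in the same $\F_0$-linear way. Stage~1 spreads the emitted words. The requested words are linear combinations of these, so they are spread as well, and Stage~2 delivers them. Lemma~\ref{lem:stages} with $a=jm$ and $m\to\infty$ gives the upper bounds.

For the lower bound, repeat the argument of Section~\ref{sec:conv} with source capacities $u$ and sink capacities $v$. There is an integral maximum flow. Each unit of it is a request for a distinct emitted vector. Set the remaining requests and vectors to zero, and the same induction applies.
\end{proof}

\section{Conclusions and Future Work}

We have studied the communication load that a fixed placement can guarantee when the sizes of the intermediate values are adversarial. For balanced jobs with long values, and for $r\to\infty$ with $r=o(K)$, skew raises the optimal load from about $1/r$ to about $\ln r/r$. One-shot protocols lose the whole gain on large clusters. Passing through a polynomial sharing attains the optimum, and a variant of the method does so within a constant factor on resolvable designs.

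Several questions remain open. Without a relay and for fixed $r$, we have only located the load between $\lambda(r)$ and $\bar\lambda(r)$ for large $K$. In particular, we do not know whether $r=2$ gives any gain there. We also do not know whether resolvable designs attain the optimal leading constant. Finally, a practical protocol would need much shorter words than ours.

\appendix

\subsection*{Proof of Lemma~\ref{lem:deliver}}
Let $f_y$ be the polynomial that shares $s_y$, and put $G=\sum_{y\in P\setminus A}f_y$. Then $\deg G<a$. The owner of a point $x\in A$ knows every $f_y(x)$, so it can broadcast $G(x)$. If $|A|=a$, these values determine $G$. If $A=\emptyset$, the relay broadcasts the $a$ coefficients of $G$ instead. In both cases the owner of $y$ computes
\[
s_y=G(y)-\sum_{y'\in P\setminus A,\ y'\ne y}f_{y'}(y).
\]

\subsection*{Proof of Lemma~\ref{lem:peel}}
Let $D(t)=\prod_{z\in Z}(t-z)$. Let $H$ be the polynomial of degree less than $|X|$ with $H(x)=D(x)s_x$ for all $x\in X$. Since $|X|\le a+|Z|$, partial fractions give
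\[
F(t):=\frac{H(t)}{D(t)}=F_0(t)+\sum_{z\in Z}\frac{c_z}{t-z},
\]
where $F_0$ is a polynomial of degree less than $a$. The $c_z$ and the coefficients of $F_0$ are linear combinations of the $s_x$.

The owner of every $y\in P$ knows $F(y)$. Indeed, if $y\in X$ then $F(y)=s_y$, and otherwise the owner lies in $S$ and knows all the $s_x$.

Suppose that each $c_z$ is shared at $(P,z)$ by a polynomial $g_z$. For $x\in X$ define
\begin{align*}
f_x(t)&=F(t)-\sum_{z\in Z}\frac{t-x}{z-x}\cdot\frac{g_z(t)}{t-z}\\
&=F_0(t)+\sum_{z\in Z}\frac{c_z-\frac{t-x}{z-x}\,g_z(t)}{t-z}.
\end{align*}
In the second form, each numerator has degree at most $a$ and vanishes at $t=z$. So $f_x$ is a polynomial of degree less than $a$. The first form gives $f_x(x)=F(x)=s_x$. It also shows that the owner of any $y\in P$ can compute $f_x(y)$ from $F(y)$ and the values $g_z(y)$. Hence $f_x$ shares $s_x$ at $(P\setminus\{x\},x)$.

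\subsection*{Proof of Corollary~\ref{cor:bal}}
For balanced jobs, $\ell_j=j/K+\rho_j$ and $p_j=1/K$.

For fixed $r$, we have $\rho_j-(1-j/K)^r\to0$ uniformly in $j$. Write $x=1-j/K$. Both bounds on $\Lrel$ tend to the minimum of $1-x+x^r$ on $[0,1]$. It is attained at $x=r^{-1/(r-1)}$ and equals $\lambda(r)$. For $L^*$, choose $j$ so that $x\to(r-1)^{-1/r}$. Then $\frac K{K-j}\ell_j\to\bar\lambda(r)$. The stated expansions follow from $e^t=1+t+O(t^2)$. This proves part~1.

For part~2, let $\beta=\ln\frac K{K-r}$ and $J=(\ln r)/\beta$. Our assumption gives $\beta=\Theta(r/K)$. Hence $J\to\infty$ and $J/K=\Theta(\ln r/r)$. By \eqref{eq:prod}, $\rho_j\le e^{-\beta j}$. Taking $j=\lceil J\rceil$ gives $\rho_j\le1/r=o(J/K)$, and therefore $L^*\le(1+o(1))J/K$.

Conversely, fix $\epsilon\in(0,1)$. If $j>(1-\epsilon)J$, then $\ell_j-1/K\ge(1-\epsilon-o(1))J/K$. If $j\le(1-\epsilon)J$, then $j=o(K)$, so each factor in the second product of \eqref{eq:prod} is at least $e^{-(1+o(1))\beta}$, uniformly. Thus $\ell_j-1/K\ge\rho_j\ge r^{-1+\epsilon/2}>J/K$ for large $r$. Since $\epsilon$ is arbitrary, $\Lrel\ge(1-o(1))J/K$.

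\end{document}
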